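# Tensor Correlated Total Variation Can Need Order n³ Measurements at Tubal Rank One

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor correlated total variation (TCTV) adds the tensor nuclear norms of three gradient maps in order to exploit low-rankness and local-smoothness together. We determine, up to absolute constants, how many noiseless linear measurements TCTV minimization needs to recover every $n\times n\times n$ tensor of tubal rank at most $r$ to relative error $\varepsilon\le n^{-2}$. The measurement operator may be chosen freely, and $n$ is a large power of two. For the cosine transform with zero-padded or periodic gradients, and for the Fourier transform with zero-padded gradients, the answer is
$$\min\{n^3,\ (r\log(1/\varepsilon))^{2/3}n^{7/3}\}.$$
In these settings, exact recovery needs order $n^3$ measurements even on the tensors of tubal rank one with $O(n^2)$ nonzero gradients, which the tensor nuclear norm alone recovers from $O(n^2)$. We also obtain a counterexample to the published recovery guarantee for TCTV. The cause is that the third gradient mixes the transformed slices. The Fourier transform with periodic gradients has no such mixing, and our lower bounds do not apply to it.

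## Introduction

Tensor Compressive Sensing (TCS) seeks to reconstruct $\mathcal X\in\mathbb R^{n\times n\times n}$ from $m\ll n^3$ linear measurements $\mathcal A(\mathcal X)$. Two priors are well understood separately. Minimizing the Tensor Nuclear Norm (TNN) $\|\cdot\|_\star$ recovers a tensor of tubal rank $r$ from $O(rn^2)$ measurements (Lu et al. 2018). Minimizing the Total Variation (TV) recovers a tensor with $s$ nonzero gradients from $O(s\log n)$ measurements (Needell and Ward 2013).

To use both priors at once, Liu et al. (2023) proposed the model whose noiseless form is
$$\min_{\mathcal Z}\ f(\mathcal Z):=\sum_{i=1}^3\|\nabla_i\mathcal Z\|_\star\quad s.t.\quad \mathcal A(\mathcal Z)=\mathcal A(\mathcal X).\tag{1}$$
They pad the gradients with zeros, and they use the Discrete Cosine Transform (DCT) or the Discrete Fourier Transform (DFT) in the TNN. Their Theorem 2 asserts exact recovery of low-tubal-rank, gradient-sparse tensors under Restricted Isometry Property (RIP) conditions. From it they conclude that (1) improves on both TNN and TV minimization.

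To see how far this guarantee can be pushed, we let the operator be arbitrary and ask three questions:

- How many measurements does model (1) need for a prescribed accuracy?
- Can it match TNN or TV minimization on the tensors that have both properties?
- How does the answer depend on the transform?

For the two models of Liu et al., and also for the DCT with periodic gradients, Theorem 1 gives matching bounds at every accuracy $\varepsilon\le n^{-2}$. Theorem 2 answers the second question negatively in the same settings: no operator with $o(n^3)$ measurements gives exact recovery of all such tensors, and the published guarantee is false as stated. Theorem 3 treats every real orthogonal transform at tubal rank at least two.

The third gradient of a tensor of tubal rank one can have slices of large rank, and the derivative of $f$ then involves their polar factors. A rank-one perturbation can nearly reverse the polar factor of a $\lambda\times\lambda$ matrix of condition number $e^{O(\lambda)}$. Doing so independently in many slices yields too many descent directions for a small operator to exclude. Conversely, a bound on the arc length of rational matrix functions shows that nothing worse can happen.

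**Related work.** Correlated total variation originates in Peng et al. (2022). Wang et al. (2023) studied its tensor form for completion and robust principal component analysis. They remark that differencing does not increase the tubal rank, but our examples show that this can fail along the third mode. Recent variants (Karmakar and Behera 2026; Cao et al. 2026) also concern completion. The closest lower bounds show that, under generic measurements, a sum of norms does little better than its best summand (Oymak et al. 2015; Mu et al. 2014), and that one-dimensional TV needs at least order $\sqrt{sn}$ Gaussian measurements (Cai and Xu 2015). Our bounds hold for every operator, and they put the fused regularizer polynomially behind both separate ones.

Several ingredients are classical. That a rank-one perturbation can move a spectral projection substantially goes back to Krein (1953). Our arc length bound is a matrix form of the lemma of Spijker (1991), proved by a finite-rank commutator argument from Hankel operator theory (Peller 2003). Distributing measurements over dyadic blocks follows Maiorov (1975).

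## Notations and Preliminaries

### Notations

Throughout, $n=2^p$ exceeds an absolute constant, and the entries and slices of $n\times n\times n$ tensors are indexed from $0$. The letters $c,C$ and the symbols $\lesssim,\asymp$ involve only positive absolute constants. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the real part of the Frobenius inner product.

The tensor $M\otimes h$ has tubes $M_{ab}h$. In $U\mathcal ZV^T$, the products act on each frontal slice. A real matrix $M$ of full row rank has polar factor $\operatorname{pol}M=(MM^T)^{-1/2}M$ and least singular value $s_{\min}(M)$.

### Gradients and Transform Based Tensor Nuclear Norm

Let $(Dx)_j=x_{j+1}-x_j$ for $j\le n-2$. The last entry is $0$ for *padded* gradients and $x_0-x_{n-1}$ for *periodic* gradients. The map $\nabla_i$ applies $D$ along mode $i$.

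Rescaling the transform does not change (1), so we take it to be a unitary matrix $L$. Let $\bar X_k$ be the frontal slices of $\bar{\mathcal X}=\mathcal X\times_3L$. Then $\|\mathcal X\|_\star=\sum_k\|\bar X_k\|_*$, and the tubal rank is $\max_k\operatorname{rank}\bar X_k$. The transformed slices of $\nabla_3\mathcal X$ are
$$(T\bar{\mathcal X})_k:=\sum_lT_{kl}\bar X_l,\qquad T=LDL^*.$$

The DCT has rows $c_k(j)=\alpha_k\cos((j+\frac12)\theta_k)$, where $\theta_k=\pi k/n$, $\alpha_0=n^{-1/2}$ and otherwise $\alpha_k=\sqrt{2/n}$. These are the right singular vectors of the padded $D$, with singular values
$$2\sin(\theta_k/2)\ge 2k/n.\tag{2}$$
The padded $D$ is the periodic $D$ with one row set to zero, so lower bounds obtained from (2) hold for both. The DFT is $L_{kj}=\omega^{-kj}/\sqrt n$, with $\omega=e^{2\pi \mathrm i/n}$.

The *three settings* below are the DCT with padded gradients, the DCT with periodic gradients, and the DFT with padded gradients.

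**Definition 1.** *Let $m(n,r,\varepsilon)$ be the least $m$ for which some linear $\mathcal A:\mathbb R^{n\times n\times n}\to\mathbb R^m$ has the following property. For every $\mathcal X$ of tubal rank at most $r$, every minimizer $\hat{\mathcal X}$ of (1) satisfies $\|\hat{\mathcal X}-\mathcal X\|_F\le\varepsilon\|\mathcal X\|_F$.*

We use three published results.

**Lemma 1.**

*(a) (Li 1997) If $M$, $I+E$ and $I+F$ are invertible, then*
$$\|\operatorname{pol}((I+E)M(I+F))-\operatorname{pol}M\|_F\le\sum_{G\in\{E,F\}}\big(\|G\|_F+\|I-(I+G)^{-1}\|_F\big).$$

*(b) (Mirsky 1960) With singular values in decreasing order, $\|M+M'\|_*\ge\sum_i|s_i(M)-s_i(M')|$.*

*(c) (Pajor and Tomczak-Jaegermann 1986) Let $\mathcal K$ be a bounded symmetric convex subset of a Euclidean space, and let $g$ be standard Gaussian. For every $m\ge1$, some subspace of codimension at most $m$ meets $\mathcal K$ only in points of norm at most $Cm^{-1/2}\,\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle$.*

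## Main Theoretical Guarantees

We first give the sharp measurement bound and then turn to exact recovery. All proofs are in the Supplementary Material below.

### Optimal Number of Measurements

**Theorem 1.** *In each of the three settings, for $1\le r\le n$ and $0\le\varepsilon\le n^{-2}$,*
$$m(n,r,\varepsilon)\asymp\min\{n^3,\ (r\log(1/\varepsilon))^{2/3}n^{7/3}\},$$
*where $\log(1/0)=\infty$.*

Solving for $\varepsilon$ gives the best possible error.

**Corollary 1.** *In the three settings, if $C(r\log n)^{2/3}n^{7/3}\le m\le cn^3$, then the optimal worst-case relative error of (1) at tubal rank $r$ with $m$ measurements is*
$$\exp\big(-\Theta(m^{3/2}r^{-1}n^{-7/2})\big).$$

The upper bound uses a designed multiscale operator. We do not claim it for plain Gaussian or Walsh–Hadamard sampling.

### Exact Recovery by TCTV Minimization

The operator in Theorem 2 of Liu et al. is built from maps $\mathcal A_1,\mathcal A_2,\mathcal A_3,\mathcal B$. It applies $\mathcal B$ to the whole tensor, and $\mathcal A_i$ to each of the two tensors obtained by deleting the first or the last slice along mode $i$. There are two hypotheses:

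- Each $\mathcal A_i$ has RIP constant $\delta_{4r}<1/(1+\sqrt{2n})$ on tensors of tubal rank at most $4r$.
- The map $\mathcal B$ has RIP constant $\delta_{2s}<1$ on tensors with at most $2s$ nonzero coefficients in the separable Haar basis.

The conclusion includes exact recovery at tubal rank $r$ with $s$ nonzero gradients.

**Theorem 2.** *In each of the three settings, there is $s\le Cn^2$ with the following properties. Let $\mathcal S$ consist of the tensors of tubal rank one with at most $s$ nonzero gradients.*

*(a) For every linear operator with $m\le cn^3$, some $\mathcal X\in\mathcal S$ is not a minimizer of (1).*

*(b) There is an operator of the above form, with $\delta_4\le C/n$ and $\delta_{2s}<1$, for which some $\mathcal X\in\mathcal S$ is not a minimizer of (1).*

In the two padded settings, part (b) contradicts Theorem 2 and Corollary 1 of Liu et al. Part (a) shows that no stronger hypothesis on the operator can restore them with $o(n^3)$ measurements. In comparison, all of $\mathcal S$ can be recovered by TV minimization from $O(n^2\log n)$ measurements, and by TNN minimization from $O(n^2)$ (see (11)).

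### Dependence on the Transform

**Theorem 3.** *Use either gradient convention, and let $\bar d$ be the mean number of nonzero entries in a row of $T$. For every unitary $L$ and $1\le r\le n$,*
$$m(n,r,0)\lesssim n^2\min\{n,\ r\bar d\}.$$
*If $L$ is real orthogonal, $r\ge2$, and at least half the rows of $T$ have $d$ or more nonzero entries, then*
$$m(n,r,0)\gtrsim n^2\min\{n,\ rd/\log n\}.$$

When the median and mean row counts are comparable, these bounds agree up to one logarithm. For the DFT with periodic gradients, $T$ is diagonal and $O(rn^2)$ measurements suffice. Thus, under the DFT at bounded rank, changing one row of $D$ changes the cost of exact recovery by a factor of order at least $n$.

## Conclusions and Future Work

In the three settings, we have found the optimal number of measurements for TCTV minimization at every accuracy $\varepsilon\le n^{-2}$. These are worst-case results at high accuracy, so they are consistent with good reconstructions of natural data. They suggest choosing the transform and the boundary rule together, so that $LDL^*$ is sparse. The range $\varepsilon>n^{-2}$ and the logarithm in Theorem 3 remain open.

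## Supplementary Material

### A. The Matrix $T$

Put $x_k=\cos\theta_k$. For the DCT, put $\gamma_k=\alpha_k\cos(\theta_k/2)\in[n^{-3/2},1]$. With padded gradients,
$$(Dc_l)(j)=-(1-x_l)c_l(j)-\alpha_l\sin\theta_l\,\sin((j+\tfrac12)\theta_l).$$
The identity $\sum_{j<n}\sin((j+\frac12)\phi)=\sin^2(n\phi/2)/\sin(\phi/2)$ gives
$$\sum_j\cos((j+\tfrac12)\theta_k)\sin((j+\tfrac12)\theta_l)=\frac1{2\sin\frac{\theta_l+\theta_k}2}+\frac1{2\sin\frac{\theta_l-\theta_k}2}\tag{3}$$
when $k+l$ is odd. Otherwise the sum is zero. Hence
$$T_{kl}=-(1-x_l)\delta_{kl}-\mathbf 1_{k+l\text{ odd}}\ \frac{2\gamma_k\gamma_l(1-x_l)}{x_k-x_l}.\tag{4}$$
Since $c_k(0)=\gamma_k$ and $c_k(n-1)=(-1)^k\gamma_k$, periodic gradients add $2(-1)^k\gamma_k\gamma_l\mathbf 1_{l\text{ odd}}$ to (4). For even $k$ and odd $l$, this just replaces $1-x_l$ by $1-x_k$.

The DFT diagonalizes the periodic $D$, with eigenvalues $\omega^l-1$. Zeroing the last row of $D$ therefore gives
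$$T_{kl}=\omega^k(\delta_{kl}-1/n)(1-\omega^{-l}).\tag{5}$$

### B. Lower Bounds

#### Reversing a polar factor

**Lemma 2.** *Let $N^\pm$ be the $\lambda\times\lambda$ tridiagonal matrices with diagonal $(\pm1,0,\dots,0)$, superdiagonal $(u_j)$ and subdiagonal $(-v_j)$, where all $u_j,v_j$ are nonzero reals. Put $z_1=1$ and $z_{j+1}=u_jv_j/z_j$. Suppose $|u_j|,|v_j|,|z_j|^{-1}\le B$. Set*
$$\eta=1/(20B^2),\qquad \Sigma=\operatorname{diag}(1,\eta,\dots,\eta^{\lambda-1}),\qquad M^\pm=\Sigma N^\pm\Sigma.$$
*Then*
$$s_{\min}(M^\pm)\ge\eta^{2\lambda},\qquad\|\operatorname{pol}M^\pm\mp\operatorname{diag}(\operatorname{sign}z_j)\|_F\le\sqrt\lambda/4.$$

*Proof.* Gaussian elimination on $N^\pm$ has pivots $\pm z_j$. Thus
$$M^\pm=(I+E)\operatorname{diag}(\pm z_j\eta^{2j-2})(I+F),$$
where the only nonzero entries of $E$ and $F$ are $E_{j+1,j}=\mp\eta v_j/z_j$ and $F_{j,j+1}=\pm\eta u_j/z_j$. Both matrices have operator norm at most $1/20$ and Frobenius norm at most $\sqrt\lambda/20$. So $s_{\min}(M^\pm)\ge(19/20)^2\eta^{2\lambda-2}/B\ge\eta^{2\lambda}$. Lemma 1(a) bounds the distance between the polar factors by $(2/20+2/19)\sqrt\lambda$. ∎

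#### From polar factors to descent directions

The *spectrum* of a tube $h$ is the support of $Lh$. Put $q=n/16$. A *test family* consists of $q$ real orthonormal tubes $(\psi_k)_{k\in\Omega}$ with disjoint spectra and a common value $\kappa=\|L\psi_k\|_1\in[1,\sqrt2]$.

A tube $h$ has *profile* $(\beta_k)_{k\in\Omega}$ if the spectrum of $Dh-\sum_k\beta_k\psi_k$ avoids the spectra of all the $\psi_k$. Applying this definition to each tube of a tensor gives a profile consisting of matrices.

We need two auxiliary objects. The first is the space of tubes
$$\mathcal E=\{h\in\operatorname{span}(c_j:j\ge q/2):\ Dh\in\operatorname{span}(\psi_k)\}.$$
Counting dimensions gives $\dim\mathcal E\ge q/2$. By (2), $\|h\|_2\le16\|Dh\|_2$ on $\mathcal E$.

The second is a family of bumps. For $K\le n/32$, put $w=\lfloor(n-1)/K\rfloor\ge n/(2K)$. For $0\le a<K$, column $a$ of $\Phi\in\mathbb R^{n\times K}$ has entry $\sqrt{2/w}\sin(\pi i/w)$ at position $aw+i$, $1\le i<w$, and zeros elsewhere. These columns are orthonormal. Their differences have disjoint supports and norm $2\sin(\pi/2w)$, so
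$$\|D\Phi\|\le2\pi K/n.$$
Let $\Phi_J$ consist of the first $J$ columns. Fix $a_0=(2048\pi)^{-2}$.

**Lemma 3.** *Fix a test family. Let $1\le J\le K\le n/32$ and $JK^2\le a_0Rn^2$. Suppose that, for each $\sigma\in\{\pm1\}^\Omega$, a tensor $\mathcal C^\sigma\in\mathbb R^{J\times K\times n}$ has profile $(M_k^{\sigma_k})_k$, where*
$$s_{\min}(M_k^\pm)\ge\mu>0,\qquad\|\operatorname{pol}M_k^+-\operatorname{pol}M_k^-\|_F^2\ge R.$$
*Let $\mathcal A$ have $m\le JKn/64$ measurements. Then there are $\sigma$ and signed permutation matrices $P,P'$ such that, for $\mathcal X=\Phi_JP\mathcal C^\sigma P'^T\Phi^T$, the minimum in (1) is at most $f(\mathcal X)-\mu Rn/4096$.*

*Proof.* Consider the tensors $\mathcal Z\in\mathbb R^{J\times K}\otimes\mathcal E$ with $\mathcal A(\Phi_J\mathcal Z\Phi^T)=0$. They form a space of dimension at least $JKq/4$, on which $\nabla_3$ is injective. Its image $\mathcal V$ under $\nabla_3$ consists of tensors $\mathcal Y=\sum_kY_k\otimes\psi_k$.

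Choose $\sigma,P,P'$ independently and uniformly, and put
$$\Gamma=\sum_kP\operatorname{pol}(M_k^{\sigma_k})P'^T\otimes\psi_k,\qquad\Delta_k=\tfrac12(\operatorname{pol}M_k^+-\operatorname{pol}M_k^-).$$
The entries of $P\Delta_kP'^T$ are centered and uncorrelated, with variance $\|\Delta_k\|_F^2/(JK)$. Averaging first over $\sigma$, we obtain
$$\mathbb E\langle\Gamma,\mathcal Y\rangle^2\ge\sum_k\mathbb E\langle P\Delta_kP'^T,Y_k\rangle^2\ge\frac{R}{4JK}\|\mathcal Y\|_F^2.$$
Summing over an orthonormal basis of $\mathcal V$ shows that the projection of $\Gamma$ onto $\mathcal V$ has mean square norm at least $Rq/16$. Hence some outcome and some $\mathcal Y=\nabla_3\mathcal Z\in\mathcal V$ satisfy
$$\|\mathcal Y\|_F=1,\qquad\langle\Gamma,\mathcal Y\rangle\le-\sqrt{Rn}/16.\tag{6}$$

Put $\mathcal H=\Phi_J\mathcal Z\Phi^T\in\ker\mathcal A$. We have $\|\mathcal Z\|_F\le16$, and the transformed slices of $\mathcal H$ have rank at most $J$. Therefore
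$$\|\nabla_1\mathcal H\|_\star+\|\nabla_2\mathcal H\|_\star\le2\sqrt{Jn}\cdot\frac{2\pi K}n\cdot16\le\sqrt{Rn}/32.$$
For the third gradient, let $s_{\min}(M)\ge\mu$ and $\Lambda=(MM^T)^{1/2}$. Then
$$\|M+Y\|_*\le\tfrac12\|\Lambda^{1/2}\|_F^2+\tfrac12\|\Lambda^{-1/2}(M+Y)\|_F^2\le\|M\|_*+\langle\operatorname{pol}M,Y\rangle+\frac{\|Y\|_F^2}{2\mu}.$$
By the definition of a profile, $\|\nabla_3(\mathcal X+t\mathcal H)\|_\star$ equals $\kappa\sum_k\|PM_k^{\sigma_k}P'^T+tY_k\|_*$ plus a term independent of $t$. Thus, for $t\ge0$,
$$f(\mathcal X+t\mathcal H)-f(\mathcal X)\le-t\sqrt{Rn}/32+t^2/\mu.\tag{7}$$
Take $t=\mu\sqrt{Rn}/64$. ∎

#### The hard tensors

**Lemma 4.** *In each of the three settings, there are a test family and real tubes $b_1,\dots,b_q$ and $g^\sigma$, $\sigma\in\{\pm1\}^\Omega$, all of norm at most $Cn$, such that:*

- *for each $\sigma$, the spectra of $b_1,\dots,b_q,g^\sigma$ are disjoint;*
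- *$g^\sigma$ has profile $\sigma$;*
- *$b_j$ has profile $(\beta_{kj})_k$, where $c\le\beta_{kj}\le C$ and $\beta_{kj}$ is monotone in $j$.*

*Proof.* For the DCT, let $\Omega$ be the even integers in $[n/4,3n/8)$, and let $\psi_k=c_k$. On $\Omega\times\Omega$ the matrix $T$ is diagonal, so we take $g^\sigma=-\sum_k\sigma_kc_k/(1-x_k)$. Let $l_1<\dots<l_q$ be the odd integers in $[5n/8,3n/4)$. By Section A, a multiple $b_j$ of $c_{l_j}$ of norm $O(n)$ has
$$\beta_{kj}=\frac{\sqrt n\gamma_k}{x_k-x_{l_j}}\quad\text{(padded)},\qquad\beta_{kj}=\frac{\sqrt n\gamma_k(1-x_k)}{x_k-x_{l_j}}\quad\text{(periodic)}.$$
These values are monotone in $j$, and they lie between two positive constants.

For the DFT, let $\psi_l(j)=\sqrt{2/n}\cos(2\pi l(j+1)/n)$ for $n/4\le l<3n/8$. Let $\Omega$ be the first $q$ of these $2q$ indices. Let $h_l$ be the tube with spectrum $\{l,n-l\}$ whose periodic difference is $\psi_l$. Then $\|h_l\|_2\le1$, and its padded difference is $\psi_l-\sqrt{2/n}\,e_{n-1}$. This vector is orthogonal to every $\sin(2\pi k(j+1)/n)$, so $h_l$ has profile $(\delta_{kl}-2/n)_k$.

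Take the $b_j$ to be the tubes $-(n/2)h_l$ with $l\notin\Omega$, which gives $\beta_{kj}=1$. Take $g^\sigma=\sum_{k\in\Omega}g_kh_k$, where $(I-\frac2n\mathbf 1\mathbf 1^T)g=\sigma$. The eigenvalues of this matrix are $1$ and $7/8$, so $\|g^\sigma\|_2\lesssim\sqrt n$. ∎

A *chain* of length $\lambda$ is the $\lambda\times\lambda\times n$ tensor whose nonzero tubes are
$$g^\sigma\text{ at }(1,1),\qquad\eta^{2j-1}b_{2j-1}\text{ at }(j,j+1),\qquad-\eta^{2j-1}b_{2j}\text{ at }(j+1,j),$$
for $1\le j<\lambda$. Its profile at $k$ is the matrix $M^{\sigma_k}$ of Lemma 2, with $u_j=\beta_{k,2j-1}$ and $v_j=\beta_{k,2j}$.

For the tubes of Lemma 4, every $z_j$ is positive. Moreover, $\log z_j$ is an alternating sum of the bounded monotone sequence $\log(u_iv_i)$, so it is bounded. We may therefore take $B$ and $\eta$ to be absolute constants.

#### Proof of the lower bound in Theorem 1

Put $N=\lfloor\sqrt{a_0}\,n\rfloor$ and choose
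$$\lambda=\min\Big\{N,\Big\lfloor\frac{\log(1/\varepsilon)}{10\log(1/\eta)}\Big\rfloor\Big\},\qquad\rho=\min\{r,\lfloor N/\lambda\rfloor\},$$
$$R=\rho\lambda,\qquad J=K=\lfloor(a_0Rn^2)^{1/3}\rfloor.$$
For large $n$ we have $\lambda\ge1$, $R\asymp\min\{n,r\log(1/\varepsilon)\}$ and $R\le K\le N$.

Let $\mathcal C^\sigma$ be block diagonal. It consists of $\rho$ copies of the chain, followed by $K-R$ diagonal tubes that are distinct $b_j$ not used in the chain. There are enough of these because $2K\le q$. Each transformed slice has at most $\rho$ nonzero entries, so the tubal rank is at most $r$. There are at most $2K$ nonzero tubes, so $\|\mathcal C^\sigma\|_F\lesssim n^{3/2}$.

By Lemma 2, Lemma 3 applies with $\mu=\eta^{2\lambda}$. Suppose $m\le K^2n/64$, and take the resulting $\mathcal X$. The function $f$ is $6n$-Lipschitz in the Frobenius norm, so every minimizer satisfies
$$\|\hat{\mathcal X}-\mathcal X\|_F/\|\mathcal X\|_F\ge c\,\eta^{2\lambda}n^{-3/2}>0.$$
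This settles $\varepsilon=0$. If $0<\varepsilon\le n^{-2}$, the bound is at least $c\,\varepsilon^{1/5}\varepsilon^{3/4}$, which exceeds $\varepsilon$ for large $n$. In both cases $m(n,r,\varepsilon)>K^2n/64\asymp R^{2/3}n^{7/3}$. ∎

#### Proof of Theorem 2

(a) Take $r=1$ and $\varepsilon=0$ above. Then $\mathcal C^\sigma$ is a single chain, $\lambda=R=K=N$, and $w=O(1)$. The tensor $\mathcal X$ has at most $2Kw^2n$ nonzero entries. It therefore has at most $s=12Kw^2n\lesssim n^2$ nonzero gradients.

(b) Keep these parameters. The projection of a random sum $\sum_k\pm\psi_k$ onto $D\mathcal E$ has mean square norm at least $q/2$. Hence some $h\in\mathcal E$ has $Dh=\sum_ky_k\psi_k$ with $\|y\|_2=1$ and $\|y\|_1\ge\sqrt{q/2}$.

Choose $\sigma$ with $\sigma_ky_k=-|y_k|$. Take $P=P'=I$ and $\mathcal Z=K^{-1/2}I\otimes h$. Lemma 2 gives $\sigma_k\operatorname{tr}\operatorname{pol}M_k^{\sigma_k}\ge3K/4$, so (6) holds, and (7) follows as before. Thus $f(\mathcal X+t\,\Phi\Phi^T\otimes h)<f(\mathcal X)$ for some $t>0$.

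This strict inequality persists for $\mathcal H'=W\otimes h'$ when $(W,h')$ is close enough to $(\Phi\Phi^T,h)$. Choose such a pair so that $\mathcal H'$ has no zero Haar coefficient. Let $\mathcal B$ be the orthogonal projection onto $\mathcal H'^\perp$. Since $2s<n^3$, compactness gives $\delta_{2s}<1$.

Let $\mathcal V_i$ be the span of the two truncations of $\mathcal H'$ along mode $i$, and let $\mathcal A_i$ be the orthogonal projection onto $\mathcal V_i^\perp$. The combined operator annihilates $\mathcal H'$, so $\mathcal X$ is not a minimizer.

It remains to bound $\delta_4$. The matrix $\Phi\Phi^T$ has exactly $K$ nonzero singular values, all equal. The same holds for every nontrivial combination of its two row truncations, or of its two column truncations. Indeed, the corresponding combinations of shifted bumps have disjoint supports and equal nonzero norms. By compactness, for $W$ close enough to $\Phi\Phi^T$, every element of $\mathcal V_i$ has the form $W''\otimes h''$ with $\|W''\|^2\le(2/K)\|W''\|_F^2$.

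If $\mathcal U$ has tubal rank at most $4$, then
$$|\langle W''\otimes h'',\mathcal U\rangle|\le\sum_k|\bar h''_k|\,\|W''\|\,\|\bar U_k\|_*\le\sqrt{8/K}\,\|W''\otimes h''\|_F\,\|\mathcal U\|_F.$$
Hence $\delta_4\le8/K\lesssim1/n$. For $i=3$, this holds whether the shortened tubes are padded or are given their own unitary transform. ∎

#### Proof of the lower bound in Theorem 3

Since $\operatorname{rank}T=n-1$, we can choose a set $\Omega$ of $q$ linearly independent rows of $T$, each with at least $d$ nonzero entries. Let $\psi_k$ be row $k$ of $L$. Every tube $h$ then has profile $((TLh)_k)_{k\in\Omega}$. By independence, there is a tube $g^\sigma$ with profile $\sigma$.

Put $\lambda=\min\{N,\max\{1,\lfloor d/(4\log n)\rfloor\}\}$. If $\lambda=1$, the chain needs no tubes $b_j$. Otherwise, color the columns of $T$ independently and uniformly with $2\lambda$ colors. The support of a given row in $\Omega$ misses a given color with probability at most $e^{-d/(2\lambda)}\le n^{-2}$. So, for some coloring, every such support contains every color. A generic tube $b_j$ with spectrum in color class $j$ then has a profile with no zero entry.

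Form the chain, with $B$ large enough for Lemma 2 at every $k\in\Omega$. Here $B$ may depend on $L$ and $n$. Place $\rho=\min\{\lfloor r/2\rfloor,\lfloor N/\lambda\rfloor\}$ copies on the diagonal, and append zero columns to reach $K=N$ columns. Each transformed slice has at most $2\rho\le r$ nonzero entries. Lemma 3 with $J=R=\rho\lambda$ gives
$$m(n,r,0)>\rho\lambda Nn/64\gtrsim n^2\min\{n,rd/\log n\}.\qquad∎$$

### C. Upper Bounds

#### Variation of a smoothed polar factor

For $0<\tau\le\frac12$ and a complex $n\times n$ matrix with singular value decomposition $M=U\Sigma V^*$, define
$$Q_\tau(M)=U\varphi(\Sigma)V^*,\qquad\varphi(x)=\frac2\pi\int_\tau^{1/\tau}\frac{x\,dt}{x^2+t^2}.$$
For $x>0$ we have $0\le1-\varphi(x)=\frac2\pi(\arctan\frac\tau x+\arctan\tau x)$. Consequently,
$$\|Q_\tau(M)\|\le1,\qquad\|M\|_*-\langle Q_\tau(M),M\rangle\le\tau(n+\|M\|_F^2).\tag{8}$$

**Lemma 5.** *(a) If $\operatorname{rank}(M-M')\le r$, then $\|Q_\tau(M)-Q_\tau(M')\|_*\lesssim r\log(1/\tau)$.*

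*(b) Let $G(x)=G_\infty+\sum_lB_l/(x-y_l)$, with real $y_l$ and $\sum_l\operatorname{rank}B_l\le d$. For every monotone real sequence $(\xi_j)$ avoiding the poles,*
$$\sum_j\|Q_\tau(G(\xi_{j+1}))-Q_\tau(G(\xi_j))\|_*\lesssim d\log(1/\tau).$$

*Proof.* Put
$$F_t(M)=t\left(\begin{bmatrix}0&M\\M^*&0\end{bmatrix}-\mathrm itI\right)^{-1},$$
so that $\|F_t(M)\|\le1$. The matrix $Q_\tau(M)$ is the upper right block of
$$\frac1\pi\int_\tau^{1/\tau}\big(F_t(M)+F_t(M)^*\big)\frac{dt}t.\tag{9}$$

In (a), $F_t(M)-F_t(M')$ has rank at most $2r$ and operator norm at most $2$. Integrating in (9) proves the claim.

For (b), fix $t$ and let $F(x)=F_t(G(x))$. The matrix being inverted is rational in $x$, has McMillan degree at most $2d$, and is invertible at infinity. So $F$ also has degree at most $2d$. It is bounded on the real line and thus has no real pole. A minimal realization therefore gives $F(x)=F(\infty)+U(x-A)^{-1}V$, where $A$ has size at most $2d$ and no real eigenvalue.

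The continuous kernel
$$\frac{F(x)-F(y)}{x-y}=-U(x-A)^{-1}(y-A)^{-1}V$$
defines an operator of rank at most $2d$ on $L^2(\mathbb R;\mathbb C^{2n})$. This operator is $\pi$ times the commutator of multiplication by $F$ with the Hilbert transform, so its norm is at most $2\pi$. Its singular value expansion is $\sum_{i\le2d}s_iu_i(x)v_i(y)^*$, with $s_i\le2\pi$ and continuous functions $u_i,v_i$ of unit $L^2$ norm. Setting $y=x$ and using Cauchy–Schwarz gives
$$\int_{\mathbb R}\|F'(x)\|_*\,dx\le4\pi d.$$
This bounds the variation of $F$ along $(\xi_j)$. Integrating in (9) finishes the proof. ∎

#### Measurements on one block

**Lemma 6.** *Let $U\in\mathbb C^{n\times n}$ have columns of norm at most $a$, and let $K\ge\log n$ and $m\ge1$. There are $m$ real-linear functionals on the $n$-tuples $\mathcal Z=(Z_l)$ of complex $K\times K$ matrices, on whose common kernel*
$$\|U\mathcal Z\|_F\lesssim a\sqrt{K/m}\ \sum_l\|Z_l\|_*,\qquad (U\mathcal Z)_k=\sum_lU_{kl}Z_l.\tag{10}$$

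*Proof.* Apply Lemma 1(c) to $\{U\mathcal Z:\sum_l\|Z_l\|_*\le1\}$. The expectation there is $\mathbb E\max_l\|\sum_k\overline{U_{kl}}G_k\|$, where the $G_k$ are independent complex Gaussian matrices. Each inner sum has independent Gaussian entries of standard deviation $O(a)$. The usual operator norm bound and Gaussian concentration give $O(a(\sqrt K+\sqrt{\log n}))$. ∎

Suppose that the ranks of the transformed slices of $\mathcal Z$ sum to at most $\varrho$. By Lemma 1(b),
$$\|\mathcal Z+\mathcal Y\|_\star\ge\|\mathcal Z\|_\star+\|\mathcal Y\|_\star-2\sqrt\varrho\,\|\mathcal Y\|_F.$$
By (10) with $U=I$ and $K=n$, there are $O(\varrho n)$ linear conditions on $\mathcal Y$, independent of $\mathcal Z$, that ensure
$$\|\mathcal Z+\mathcal Y\|_\star\ge\|\mathcal Z\|_\star+\tfrac12\|\mathcal Y\|_\star.\tag{11}$$

#### Proof of the upper bound in Theorem 3

Impose (11) on $\nabla_1\mathcal H$ and $\nabla_2\mathcal H$ with $\varrho=rn$, and on $\nabla_3\mathcal H$ with $\varrho=rn\bar d$. Also measure the sum of the entries. Since $\bar d\ge1/2$, this takes $O(rn^2\bar d)$ measurements. Every nonzero $\mathcal H$ in the kernel is nonconstant, so $f(\mathcal X+\mathcal H)\ge f(\mathcal X)+f(\mathcal H)/2>f(\mathcal X)$. The bound $n^3$ is trivial. ∎

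#### Proof of the upper bound in Theorem 1

Since $n^3$ measurements always suffice, assume $\varepsilon>0$. Put $\tau=\varepsilon/(20n^3)$ and
$$f_0(\mathcal H)=\|\nabla_1\mathcal H\|_\star+\|\nabla_2\mathcal H\|_\star.$$
For the DFT, set $\gamma_k=1$ and drop the factor $\omega^k$ from (5), which changes no nuclear norm. In all three settings, (3)–(5) give
$$|T_{kl}|\lesssim1/(1+|k-l|).\tag{12}$$

*Step 1: an approximate subgradient.* Let $\mathcal X$ have tubal rank at most $r$ and $\|\mathcal X\|_F=1$. Put $Z_k=(T\bar{\mathcal X})_k/\gamma_k$, $Q_k=Q_\tau(Z_k)$ and $\mathcal Q=(Q_k)_k$. By (8) and $\|T\|\le2$,
$$\|\nabla_3\mathcal X\|_\star-\langle\mathcal Q,T\bar{\mathcal X}\rangle\le\tau\sum_k\gamma_k(n+\|Z_k\|_F^2)\le5\tau n^2.$$
Since $\|Q_k\|\le1$, every $\mathcal H$ satisfies
$$\|\nabla_3(\mathcal X+\mathcal H)\|_\star\ge\|\nabla_3\mathcal X\|_\star-5\tau n^2-|\langle\mathcal Q,T\bar{\mathcal H}\rangle|.\tag{13}$$

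By Section A, $Z_k$ differs from $G_{k\bmod2}(x_k)$ by a multiple of $\bar X_k$. Here $G_0$ and $G_1$ have the form in Lemma 5(b), with $d=rn$. For the DCT, their poles are the $x_l$ of the opposite parity, and their residues are multiples of $\bar X_l$. For the DFT they are constant.

Order the indices as $0,2,\dots,n-2,1,3,\dots,n-1$. By both parts of Lemma 5, the nuclear norms of the successive differences of the $Q_k$ sum to at most
$$v:=Crn\log(1/\tau),\qquad v\ge n.$$
This includes the single step between the two parity classes, which costs at most $2n$.

*Step 2: dyadic averages.* For $0\le i\le p$, let $P_i$ average over consecutive blocks of length $2^i$ in this order. Put $P_{p+1}=0$. We have $\|Q_k-Q_{k'}\|_F^2\le2\|Q_k-Q_{k'}\|_*$. Comparing each $Q_k$ with the first member of its block therefore gives $\|(I-P_{i+1})\mathcal Q\|_F^2\le2^{i+2}v$. For $i=p$, the same bound follows from $\|\mathcal Q\|_F^2\le n^2$. Expanding $\mathcal Q=\sum_i(P_i-P_{i+1})\mathcal Q$, we obtain
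$$|\langle\mathcal Q,T\bar{\mathcal H}\rangle|\le2\sqrt v\sum_{i=0}^p2^{i/2}\|P_iT\bar{\mathcal H}\|_F.\tag{14}$$

Fix $l$. By (12), the sum of $|T_{kl}|$ over any block of length $2^i$ is $O(1+i)$. Within either parity class, the sum over the $b$-th nearest block to $l$ is $O(1/b)$ for $b\ge4$. Hence the columns of $P_iT$ have norm $O((1+i)2^{-i/2})$.

*Step 3: the operator.* Let $K_0=\lceil(C_1vn)^{1/3}\rceil$, where $C_1$ is a large constant, and put $K_j=2^jK_0$. We may assume $K_0<n$, since otherwise $n^3\le K_0^2n$.

Express the slices of $\bar{\mathcal H}$ in the basis $c_ac_b^T$. For $K_j<n$, let $\mathcal H^j=(H^j_l)_l$ be the part with $K_j\le\max(a,b)<2K_j$. This region is a disjoint union of two rectangles, with $a\ge K_j$ on one and $b\ge K_j$ on the other. By (2),
$$\sum_l\|H_l^j\|_*\le\frac n{2K_j}f_0(\mathcal H).\tag{15}$$

Define $\ker\mathcal A$ by the following real-linear conditions, none of which depends on $\mathcal X$.

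1. The part with $\max(a,b)<K_0$ vanishes. This takes $K_0^2n$ conditions.
2. For $3j\le p$, require $P_{3j}T\mathcal H^j=0$. This takes at most $8K_j^2n8^{-j}=8K_0^2n2^{-j}$ conditions, and it gives $P_iT\mathcal H^j=0$ for all $i\ge3j$.
3. For each $i<3j$ with $i\le p$, impose Lemma 6 on $\mathcal H^j$, with $U=P_iT$, matrix size $2K_j$ and $m_j=\lceil K_0^2n2^{-j/2}\rceil$ conditions.
4. Impose (11) on $\nabla_1\mathcal H$ and $\nabla_2\mathcal H$, with $\varrho=rn$.

Since $r\le n$ and $\varepsilon\le n^{-2}$, the total is
$$O(K_0^2n+rn^2)=O\big((r\log(1/\varepsilon))^{2/3}n^{7/3}\big).$$

*Step 4: the error.* For $\mathcal H\in\ker\mathcal A$, inequalities (10), (14) and (15) give
$$|\langle\mathcal Q,T\bar{\mathcal H}\rangle|\lesssim\sqrt v\sum_j\sum_{i<3j}(1+i)\sqrt{\frac{K_j}{m_j}}\,\frac n{K_j}\,f_0(\mathcal H)\lesssim\sqrt{\frac{vn}{K_0^3}}\,\Big(\sum_jj^22^{-j/4}\Big)f_0(\mathcal H).$$
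For $C_1$ large enough, the left side is therefore at most $f_0(\mathcal H)/4$.

Let $\mathcal X+\mathcal H$ be a minimizer of (1). Condition 4 and (13) give
$$0\ge f(\mathcal X+\mathcal H)-f(\mathcal X)\ge\tfrac14f_0(\mathcal H)-5\tau n^2.$$
Finally, condition 1 and (15) give $\|\mathcal H\|_F\le nf_0(\mathcal H)\le20\tau n^3=\varepsilon$. Homogeneity covers every $\mathcal X\ne0$. If $\mathcal X=0$, a minimizer has $f_0(\mathcal H)=0$ and so is zero. ∎
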